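\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\HRule}{\par\medskip\hrule\medskip}

\begin{document}
\title{Frequency Diversity and the Optimal Packet Delay of Multi-band Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequency-agile radios give a wireless network many bands, and these bands can have very different ranges. We ask how the best possible mean packet delay depends on the number of bands $M$. We consider planar networks with isotropic propagation, unit-rate links and single-hop Poisson traffic. The load is a fixed fraction of the capacity attainable with a fixed interference margin. Schedulers are centralized, know the arrival rates, and have unlimited computation. We prove the following. {\em (i)} If all bands have the same range, the optimal delay is bounded by a constant. {\em (ii)} With two ranges and one radio per node, there are networks in which every scheduler has delay $M^{\Omega(1/\log\log M)}$ at a fixed load close to capacity. Three ranges suffice for any fixed number of radios. {\em (iii)} With any fixed number of ranges, delay $o(M)$ is achievable, whatever the size of the network and the number of radios. Both {\em (ii)} and {\em (iii)} come from reductions to one extremal quantity, the number of linear-size induced matchings in a Ruzsa--Szemer\'edi graph. The lower bound uses no complexity assumption, and it holds even if future arrivals are known.
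\end{abstract}

\section{Introduction}

Two features set frequency-agile networks apart from traditional wireless networks. First, the number of available bands can be large. Second, the bands propagate differently: a TV-band link may cover a neighborhood, while a 5~GHz link covers one building. Chatterjee, Deb, Nagaraj and Srinivasan~\cite{cdns} singled out these two features as the main difficulties for MAC design. For their {\sf MAXIMAL-GAIN} scheduler, at a fraction of capacity, they give a bound on the total backlog that is proportional to $MH$. Here $M$ is the number of bands and $H$ is the number of communicating pairs.

A backlog linear in $H$ is a customary benchmark, but it need not mean that packets wait a short time. By Little's law, delay is backlog divided by the total arrival rate, and in a dense network $H$ can be far larger than that rate. This leads to the following question: {\em at a fixed load, does either of the two features force packets to wait longer, whatever scheduler is used?}

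{\bf Our goal:} We wish to separate the delay that is inherent in a network from the delay caused by a protocol or by limited computation. We therefore allow centralized schedulers with unlimited computation. We find that neither feature is harmful alone, and that together they make the delay unbounded.

{\bf Our approach:} The two features interact through the radios. A long link can be used only when short links leave a radio free at both of its ends. Near capacity, the short links may be confined to a few global patterns, and each pattern frees one set of nodes. Suppose each of these sets contains both ends of the long links in just one matching. Then a packet must wait until its own pattern comes up. The long links in this situation form a union of large {\em induced} matchings, which is called a Ruzsa--Szemer\'edi (RS) graph. We show that every such graph can be built into a network. We also show that, in our model, these graphs are the only obstacle to low delay.

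\subsection{Our Contributions}

All results are for planar isotropic networks with unit-rate links and single-hop Poisson traffic. The upper bounds hold at any fixed load below the capacity attainable with a fixed interference margin. Let $\RS_c(M)$ be the largest number of induced matchings, all of one size $r\le M$, into which a graph with at most $r/c$ vertices can be partitioned.

\begin{enumerate}
\item {\em A scheduler for diverse bands:} If the bands have a bounded number of distinct ranges, delay $\bO(\RS_c(M))$ is achievable for a constant $c>0$ (Theorem~\ref{thm:upper}). This is $o(M)$, and it does not depend on the number of nodes, pairs or radios, or on the ratios between the ranges. In particular, diversity with few bands is harmless.

\item {\em Constant delay without diversity:} If all bands have the same range, delay $\bO(1)$ is achievable for every $M$ (Theorem~\ref{thm:one}).

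\item {\em An unconditional lower bound:} Every $n$-vertex RS graph with $m$ matchings of linear size gives a single-radio network, with two ranges and $nm(\log n)^{\bO(1)}$ bands, in which every scheduler has delay $\Omega(m)$ at a fixed load close to capacity (Theorem~\ref{thm:lower}). A third range extends this to any fixed number of radios. Hence no delay bound that is polylogarithmic in $M$ can hold at all loads.
\end{enumerate}

\section{Related Work}

Upper bounds on delay that do not grow with the network fall broadly into two classes. The first gives up a fraction of the capacity region~\cite{neely,ljm,js}. The second approaches capacity in single-band networks whose interference graphs have restricted growth~\cite{shahshin,lm}. Throughput guarantees for multi-radio multi-channel networks are studied in~\cite{linrasool,wan}. The closest work is~\cite{cdns}, whose model of band-dependent graphs and generalized links we adopt. We know of no earlier work on how the optimal packet delay near capacity depends on the number of bands in that model.

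On the negative side, Shah, Tse and Tsitsiklis~\cite{stt} rule out polynomial-time schedulers with high throughput and polynomial queues in general networks, under complexity assumptions. The lower bounds in~\cite{bbl} concern random-access protocols. Ours applies to all schedulers.

RS graphs originate in~\cite{rs}; see~\cite{fhs} for an overview. They have been used to {\em design} schedules for shared directional multichannels~\cite{blm,ams}, whereas here they obstruct scheduling. Goel, Kapralov and Khanna~\cite{gkk} showed that they govern the size of matching covers. Our Lemma~\ref{lem:spread} is in the same spirit, but it concerns a distribution of matchings, gives a guarantee for every edge, and does not depend on the number of vertices.

We borrow several techniques. Serving batches in frames follows~\cite{nmc}. The martingale weights in our scheduler adapt an idea of Blikstad, Svensson, Vintan and Wajc~\cite{bsvw} from online edge coloring. Theorem~\ref{thm:one} uses the dependent rounding of~\cite{cvz}. The lower bound uses Dinur's assignment tester~\cite{dinur}, degree reduction by expanders~\cite{py}, and the cycle gadget from the classical reduction to three-dimensional matching~\cite{gj}.

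\section{Preliminaries}

\subsection{Network Model}

The nodes form a finite set in the plane, and each node has $K$ radios. There are $M$ bands. Band $j$ has range $R_j$, and the ranges take at most $L$ distinct values. Bands with the same range form a {\em class}.

\begin{definition}[Generalized link and schedule]
A link is a triple $(u,v,j)$, where $u$ and $v$ are distinct nodes at distance at most $R_j$. A schedule is a set of links satisfying two constraints.
\begin{enumerate}
\item {\em Interference:} for two links on band $j$, every endpoint of one is at distance more than $R_j$ from every endpoint of the other.
\item {\em Radios:} every node lies on at most $K$ links.
\end{enumerate}
The schedule has {\em margin} $\eta$ if the distances in the first constraint exceed $(1+\eta)R_j$.
\end{definition}

Time is slotted. One schedule is used in each slot, and each of its links can carry one packet. At the start of each slot, each single-hop pair $h$ receives a Poisson number of packets with mean $\lambda_h$, independently over pairs and slots. Queues start empty.

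The capacity region $\Lambda$ consists of the rate vectors dominated by the mean service of some random schedule. The region $\Lambda_\eta$ is defined in the same way from schedules with margin $\eta$. The margin excludes schedules that rely on links being only just out of range of each other. If no distance between nodes lies in any interval $(R_j,(1+\eta)R_j]$, then $\Lambda_\eta=\Lambda$.

\subsubsection*{Some useful definitions}
A matching in a graph is {\em induced} if no other edge of the graph joins two of its vertices.

\begin{definition}[RS graph]
An $(r,m)$-RS graph is a graph whose edges are partitioned into $m$ induced matchings with $r\geq 1$ edges each. For $0<c\le 1/2$, let $\RS_c(M)$ be the largest $m$ for which there is an $(r,m)$-RS graph with $r\le M$ and at most $r/c$ vertices.
\end{definition}

Ruzsa and Szemer\'edi~\cite{rs} proved that $r$ and $m$ cannot both be linear in the number $n$ of vertices. Fischer et al.~\cite{fischer} constructed graphs with $r=n/6-o(n)$ and $m=n^{\Omega(1/\log\log n)}$. Thus, for every fixed $c\le 1/7$,
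\begin{equation}\label{eq:rs}
M^{\Omega(1/\log\log M)}\le \RS_c(M)=o(M).
\end{equation}

\subsection{Scheduling Problem}

A scheduler knows the network and $\lambda$, observes the arrivals so far, and may randomize. Let $Q(t)$ be the number of packets waiting at the end of slot $t$. For $\lambda\neq0$, the {\em mean packet delay}, or simply the delay, is
\[
\limsup_{t\to\infty}\ \frac{\sum_{s=1}^t\Ex Q(s)}{t\sum_h\lambda_h}.
\]
Fix $\epsilon\in(0,1)$ and $\eta\in(0,1]$. We seek the smallest delay that can be guaranteed for all networks with at most $M$ bands and all $\lambda\in(1-\epsilon)\Lambda_\eta$.

\section{The {\sf SPREAD} Scheduler}
\label{sec:upper}

\subsection{Intuition and Algorithm Overview}

Fix a random schedule $S$ with margin $\eta$ and mean service at least $\lambda/(1-\epsilon)$. Drawing $S$ afresh in each slot keeps the queues stable, but a link used with probability $p$ then makes its packets wait about $1/p$ slots. We instead use $S$ only to hand out radios and bands to groups of links, and we rearrange the links within each group. The aim is to spread the service of every link over many slots.

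{\bf Connections:} The constraints ignore the direction of a link. We therefore order the nodes, call the earlier endpoint of each link its tail, and merge the traffic in the two directions. Assign the links of $S$ to radios, using each radio at most once. A {\em connection} $e$ consists of a tail radio, a head radio and a class. Let $p_e$ be the probability that $S$ uses $e$ on some band of its class, and ignore connections with $p_e=0$. We split the packets of each pair at random among its connections, in proportion to $p_e$. The connections then have independent Poisson arrivals with rates $\lambda_e\le(1-\epsilon)p_e$.

{\bf Types:} For a class with range $R$, partition the plane into a grid of squares of diameter $\eta R/2$. The {\em type} of a connection consists of its class and the squares containing its tail and head. Let $M_\tau$ be the number of bands in the class of type $\tau$. Two distinct types of one class are {\em adjacent} if some connection of one would interfere with some connection of the other on a common band. By the margin and the triangle inequality,
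\begin{equation}\label{eq:margin}
\text{types that share a band in $S$ are not adjacent.}
\end{equation}
A type is adjacent to $\bO(\eta^{-4})$ others. Hence there is an integer $\chi=\bO(L\eta^{-4})$, depending only on $L$ and $\eta$, with two properties. Each type is adjacent to at most $\chi$ others. The types can be given $\chi$ colors so that types of one color have the same class and are pairwise non-adjacent. Types of one color share no radio, so each radio occurs in at most $\chi$ types. Put
\[
\theta=\frac{\epsilon}{144\chi},\qquad \delta=\frac{\theta}{22\chi}.
\]

\begin{definition}[Plan]
A plan with {\em peak} $D\ge1$ consists of the following.
\begin{itemize}
\item[(P1)] A random {\em state} $\omega$ with finitely many values, and a family of {\em resources}. A resource $\rho$ is a set of connections, with a size $n_\rho\ge1$ and a capacity $\cp_\rho(\omega)\ge\delta^2n_\rho$. Each connection belongs to at most four resources.
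\item[(P2)] {\em Boosts} $g_e(\omega)\in[0,D]$ such that, for all $e$, $\rho$ and $\omega$,
\[
\Ex g_e=1-\delta,\qquad \sum_{e\in\rho}p_eg_e(\omega)\le\cp_\rho(\omega).
\]
\item[(P3)] A {\em sampler}. Its input is $\omega$ and any vector $y\ge0$ with $\sum_{e\in\rho}y_e\le\cp_\rho(\omega)$ for all $\rho$. Its output is a random schedule with at most $n_\rho$ connections from each $\rho$, which uses $e$ with probability $y'_e\le y_e$. The losses $y_e-y'_e$ sum to at most $\theta$ over the connections at any radio, and to at most $\theta M_\tau$ over any type $\tau$.
\end{itemize}
\end{definition}

Given a plan, put $T=\lceil2000D/\delta^8\rceil$ and $T_c=\lfloor\epsilon T/(2\chi)\rfloor$. A frame has $T$ main slots followed by $\chi T_c$ cleanup slots.

\HRule
\noindent{\sf SPREAD:} one frame
\HRule
\begin{enumerate}
\item {\em Batch.} Take the packets that arrived in the previous frame. Give each packet $a$ the weight $W_a=1$.
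\item {\em States.} Draw independent states $\omega_1,\dots,\omega_T$, and put $z_e(t)=g_e(\omega_t)/T$. If $\sum_tz_e(t)>1-\delta/2$, reset $z_e(t)=0$ for all $t$. Write $z_a=z_e$ for a packet $a$ on connection $e$.
\item {\em Main slot $t$.} Compute the loads $F_\rho=\sum_{a\in\rho}z_a(t)W_a$ and the offers
\[
\pi_a(t)=z_a(t)W_a\min\Big\{1,\ \min_{\rho\ni a}\cp_\rho(\omega_t)/F_\rho\Big\}.
\]
Let $y_e$ be the total offer on $e$, and run the sampler. On each selected connection $e$, send one packet, choosing $a$ with probability $\pi_a/y_e$. Let $\pi'_a\le\pi_a$ be the resulting probability that $a$ is sent in this slot. If $a$ is sent, set $W_a=0$. Otherwise divide $W_a$ by $1-\pi'_a$.
\item {\em Cleanup.} The unsent packets of the batch join the leftover queue of their type. Each color receives $T_c$ slots. In each of these, every type $\tau$ of that color sends, on distinct bands, a maximal set of at most $M_\tau$ leftover packets that have no radio in common.
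\end{enumerate}
\HRule

\begin{lemma}\label{lem:frames}
With a plan of peak $D$, {\sf SPREAD} has delay $\bO(D)$. The implied constant depends only on $\epsilon$ and $\chi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Spreading the Service of a Type}
\label{sec:spread}

Fix a type $\tau$. The connections of this type in $S$ form a matching $\mu=\mu_\tau$ on the radios, and they occupy $|\mu|\le M_\tau$ distinct bands. We give the type the following resources. Each radio has two {\em ports} of size one, which consist of the connections of type $\tau$ that have it as tail and as head, respectively. The {\em pool} consists of all connections of type $\tau$ and has size $M_\tau$. With $x_\rho=|\mu\cap\rho|$, put
\begin{equation}\label{eq:cap}
\cp_\rho(\mu)=x_\rho+\delta(n_\rho-x_\rho).
\end{equation}
Thus the type may use all that $S$ gives it, and a fraction $\delta$ of the rest.

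\begin{lemma}\label{lem:spread}
There are boosts $g_e(\mu)$ satisfying (P2) for the capacities~\eqref{eq:cap}, with $D=\bO(\RS_c(M))$. Both $c>0$ and the implied constant depend only on $\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}, where a certificate of infeasibility is turned into an RS graph.
\end{proof}

\subsection{Throughput and Delay Guarantee}

\begin{theorem}\label{thm:upper}
For all $\epsilon\in(0,1)$, $\eta\in(0,1]$ and $L$, there are $c,C>0$ with the following property. In every network with $M$ bands of at most $L$ distinct ranges, and with any number of nodes and radios, every $\lambda\in(1-\epsilon)\Lambda_\eta$ can be served with delay at most $C\,\RS_c(M)$.
\end{theorem}

\begin{theorem}\label{thm:one}
If all bands have the same range, every $\lambda\in(1-\epsilon)\Lambda_\eta$ can be served with a delay bounded in terms of $\epsilon$ and $\eta$ alone.
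\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:one}.

\begin{remark}[On complexity]
{\sf SPREAD} shows what delay is achievable. It is centralized and starts from the distribution of $S$. We do not claim that it runs in polynomial time.
\end{remark}

\section{Networks with Unavoidable Delay}

\subsection{Intuition and Construction Overview}

Our networks consist of small clusters placed far apart. There is one short-range band, which can carry one link in each cluster. Each of the other bands covers the whole network and can carry one link in total. Near capacity, almost every cluster and almost every radio must be busy. This forces the short links to spell out a nearly satisfying assignment of a constraint system. We choose the system so that such assignments leave free, up to a few errors, the vertices of one matching of a given RS graph. Traffic on the edges of that graph is then served essentially one matching at a time.

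\subsection{Delay Lower Bound}

\begin{theorem}\label{thm:lower}
For every $c\in(0,1/2]$ and $K\ge1$ there is $\epsilon_0>0$ with the following property. Let $\Gamma$ be an $(r,m)$-RS graph on $n\le r/c$ vertices, with $m\ge8$. Then there is a network with $K$ radios per node such that:
\begin{itemize}
\item[(i)] it has at most $K+nm(\log n)^{\bO(1)}$ bands, with two distinct ranges if $K=1$ and three otherwise;
\item[(ii)] no distance between nodes lies in any interval $(R_j,2R_j]$, so $\Lambda_\eta=\Lambda$ for all $\eta\le1$;
\item[(iii)] for every $\epsilon\in(0,\epsilon_0]$ there is $\lambda\in(1-\epsilon)\Lambda$ for which every scheduler, even one that knows all future arrivals, has delay $\Omega(cm/K)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $K,L,\epsilon,\eta$, let $d(M)$ be the supremum of the optimal delay over networks with at most $M$ bands and over $\lambda\in(1-\epsilon)\Lambda_\eta$.

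\begin{corollary}
Suppose that $K=1$ and $L\ge2$, or that $L\ge3$. For every $c\le1/7$ and $\epsilon\le\epsilon_0(c,K)$ there is $c'>0$ such that
\[
\Omega\big(\RS_c(M^{1/3})\big)\le d(M)\le\bO\big(\RS_{c'}(M)\big).
\]
In particular, $M^{\Omega(1/\log\log M)}\le d(M)=o(M)$ for such $\epsilon$. Moreover, $d(M)\le M^{o(1)}$ for every $\epsilon$ if and only if $\RS_c(M)\le M^{o(1)}$ for every $c$.
\end{corollary}
\begin{proof}
An $(r,m)$-RS graph on $n\le r/c$ vertices has $m\le n^2/r\le r/c^2$. If $r\le M^{1/3}$ and $M$ is large, the network of Theorem~\ref{thm:lower} therefore has at most $M$ bands. Combine this with Theorem~\ref{thm:upper} and~\eqref{eq:rs}.
\end{proof}

\begin{remark}[On the role of diversity]
Take $K=1$ in Theorem~\ref{thm:lower}. By Theorem~\ref{thm:one}, the short-range band alone can serve any fixed fraction of its capacity region with constant delay. So can the long-range bands alone. The delay arises because the two classes share radios.
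\end{remark}

\section{Conclusion}

In planar isotropic networks with unit rates, Poisson traffic and an interference margin, many bands of one range allow constant packet delay, and so do a few bands of different ranges. Many bands of two ranges do not, and the growth of the worst-case delay is tied in both directions to RS graphs. We have not determined the smallest load at which the delay becomes unbounded, or whether Theorem~\ref{thm:upper} holds with constants independent of $L$.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first derive the theorem from Lemmas~\ref{lem:frames} and~\ref{lem:spread}, and then prove the two lemmas. We use Edmonds' theorem~\cite{edmonds}: a vector $y\ge0$ on the edges of a graph is a convex combination of matchings if and only if it sums to at most $1$ at each vertex and to at most $(b-1)/2$ inside each vertex set of odd size $b\geq 3$.

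\medskip\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
Take $\omega=S$. Take the ports and pools of all types as resources, with capacities~\eqref{eq:cap} and the boosts of Lemma~\ref{lem:spread}. Then (P1) and (P2) hold. By Lemma~\ref{lem:frames}, it remains to construct a sampler.

Fix $S$, an admissible vector $y$, and a type $\tau$. Call a port of $\tau$ {\em owned} if $\mu_\tau$ uses it. A radio has at most one owned port, so $y$ restricted to $\tau$ sums to at most $1+\delta$ at each radio. Consider an odd set of $b\ge3$ radios. The connections inside it with both ports owned form a bipartite graph, in which $y$ sums to at most $1$ at each radio. They therefore carry at most $(b-1)/2$. Every other connection inside the set uses an unowned port, so these carry at most $2\delta b\le3\delta(b-1)$.

By Edmonds' theorem, there is a random matching of type $\tau$ with marginals $y_e/(1+6\delta)$. Choose one that minimizes the second moment of its size. Its possible sizes differ by at most one. Otherwise we could exchange an augmenting path between a smaller and a larger matching, which preserves the marginals and lowers the second moment.

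Put $x=|\mu_\tau|$. The mean size is at most $x+\delta(M_\tau-x)$. Since $x$ and $M_\tau$ are integers, the size never exceeds $M_\tau$, and its expected excess over $x$ is at most $\delta(M_\tau-x)$. Place the connections first on the $x$ bands that $\mu_\tau$ occupies in $S$. Place any excess on a uniformly random set of other bands of the class.

Do this independently for all types. Say that $\tau$ {\em borrows} a radio or band if it now uses it and $\mu_\tau$ does not. A type borrows a given radio with probability at most $2\delta$, and a given band with probability at most $\delta$. Delete a connection if one of its radios is borrowed by another type, or if its band is borrowed by an adjacent type.

The survivors form a schedule. Indeed, if survivors of two types share a radio, then neither type borrowed it, so $S$ uses that radio twice. If survivors of two adjacent types share a band, then neither type borrowed it, contrary to~\eqref{eq:margin}.

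By independence, a sampled connection is deleted with conditional probability at most $5\chi\delta$. Hence $y'_e\ge(1-11\chi\delta)y_e$. Over all types, $y$ sums to at most $1+2\chi\delta\le2$ at a radio. Over type $\tau$ it sums to at most $M_\tau$. Since $22\chi\delta=\theta$, (P3) holds.
\hfill$\blacksquare$

\medskip\noindent{\bf Proof of Lemma~\ref{lem:spread}:}
Put
\[
\alpha=\frac{\delta^3}{192}\Big(\frac{\delta}{25}\Big)^3,\quad B=\frac{16}{\alpha^2},\quad c=\frac1{128B^2},\quad m=\lceil16B\rceil+8\RS_c(M),\quad D=\frac{256m}{\alpha\delta^2}.
\]
Suppose that no boosts exist. We will construct an RS graph that contradicts the definition of $\RS_c(M)$. We regard the connections as edges of a bipartite graph on the ports.

{\em Step 1: Prices.} Boosts can be scaled down, so the system is still infeasible if we only require $\Ex g_e\ge1-\delta$. By linear programming duality there are $w_e\ge0$ and $\phi_\rho(\mu)\ge0$ such that
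\[
\sum_ep_ew_e(\Ex g_e-1+\delta)+\Ex\sum_\rho\phi_\rho\Big(\cp_\rho-\sum_{e\in\rho}p_eg_e\Big)<0
\]
for all $g$ with values in $[0,D]$. Let $\phi_e$ be the sum of $\phi_\rho$ over the three resources of $e$. Maximizing over $g$ gives
\begin{equation}\label{eq:dual}
D\sum_ep_e\Ex(w_e-\phi_e)^++\Ex\sum_\rho\cp_\rho\,\phi_\rho<(1-\delta)\sum_ep_ew_e.
\end{equation}
Normalize so that $\sum_ep_ew_e=\Ex\sum_{e\in\mu}w_e=1$. Since $\cp_\rho\ge x_\rho$ and $\cp_\rho\ge\delta n_\rho$, we obtain
\begin{equation}\label{eq:two}
\Ex\sum_{e\in\mu}(w_e-\phi_e)>\delta,\qquad \Ex\sum_\rho n_\rho\phi_\rho\le1/\delta.
\end{equation}

Let $q_e=\Pr[\phi_e<(1-\delta/4)w_e]$ and $\zeta=16/(\delta^2D)=\alpha/(16m)$. Call $e$ {\em special} in $\mu$ if
\[
e\in\mu,\qquad\phi_e(\mu)<(1-\delta/2)w_e,\qquad q_e\le\zeta.
\]
By~\eqref{eq:two}, the edges meeting the first two conditions have expected total weight at least $\delta/2$. By~\eqref{eq:dual}, $\sum_ep_ew_eq_e\le4/(\delta D)$, so the edges with $q_e>\zeta$ have $\sum p_ew_e\le\delta/4$. Hence the special edges have expected total weight at least $\delta/4$.

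{\em Step 2: One scale of prices.} For an integer $k$, put $h_k=\delta2^k/12$. Let $b_k(\mu)$ be the number of special edges with $2^k\le w_e<2^{k+1}$. Let $s_k(\mu)$ be the total size of the resources with $\phi_\rho(\mu)\ge h_k$. Step~1 and a geometric sum give
\[
\sum_k2^k\Ex b_k\ge\frac\delta8,\qquad
\sum_k2^k\Ex s_k\le\frac{24}\delta\,\Ex\sum_\rho n_\rho\phi_\rho\le\frac{24}{\delta^2}.
\]
We may therefore fix $k$ with $\Ex b_k>0$ and $\Ex b_k\ge\delta^3\bar s/192$, where $\bar s=\Ex s_k$.

Label each edge counted by $b_k(\mu)$ with the three integers $\lfloor\phi_\rho(\mu)/h_k\rfloor+1$, for its tail port, its head port and the pool. Each integer lies in $[1,25/\delta]$. So there is a label $(a_1,a_2,a_3)$ such that the set $\nu(\mu)\subseteq\mu$ of edges with this label satisfies $\Ex|\nu|\ge\alpha\bar s$ and $\Ex|\nu|>0$.

Let $C(\mu)$ be the set of resources with $\phi_\rho(\mu)\ge a_ih_k$, where $i=1,2,3$ for tail ports, head ports and the pool, respectively. Their total size is at most $s_k(\mu)$. Say that an edge {\em avoids} $C(\mu)$ if none of its resources belongs to $C(\mu)$. We have two properties.
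\begin{itemize}
\item[(a)] Every edge of $\nu(\mu)$ avoids $C(\mu)$.
\item[(b)] If $e\in\nu(\mu)$ and $\mu'$ is an independent copy of $\mu$, then $e$ avoids $C(\mu')$ with probability at most $\zeta$.
\end{itemize}
Property (a) is immediate from the labels. For (b), if $e$ avoids $C(\mu')$ then
\[
\phi_e(\mu')<(a_1+a_2+a_3)h_k\le\phi_e(\mu)+3h_k<(1-\delta/4)w_e,
\]
and this has probability at most $q_e\le\zeta$.

{\em Step 3: Sampling.} Fix any value of $\nu$. At most $s_k(\mu')$ of its edges fail to avoid $C(\mu')$, because a resource $\rho$ contains at most $n_\rho$ of them. Taking expectations and using (b) gives $|\nu|\le2\bar s$. It follows that $\bar s>0$ and $\Pr[|\nu|\ge\alpha\bar s/2]\ge\alpha/4$. By Markov's inequality, $\Pr[s_k>8\bar s/\alpha]\le\alpha/8$.

Put $r=\lceil\alpha\bar s/2\rceil$. The event
\[
|\nu(\mu)|\ge r\quad\text{and}\quad|C(\mu)|\le Br
\]
then has probability at least $\alpha/8$. In particular $r\le M$. On this event $\nu(\mu)$ is nonempty, so by (a) the set $C(\mu)$ contains only ports.

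Draw $m$ independent samples conditioned on this event. From sample $i$, keep a set $\nu_i$ of exactly $r$ edges of $\nu$, together with its set $C_i$. By (b), an edge of $\nu_i$ avoids some $C_j$ with $j\ne i$ with probability at most $m\cdot8\zeta/\alpha=1/2$. Delete every such edge from $\nu_i$, and fix an outcome in which at least $rm/2$ edges remain in total.

Now $C_i$ contains no vertex of $\nu_i$, but it contains an endpoint of every edge of every other $\nu_j$. Hence the $\nu_i$ are edge-disjoint, and each is an induced matching in their union.

{\em Step 4: Few vertices.} Put $\beta=1/(16B)$, so that $\beta m\ge1$. Let $U$ be the set of ports that lie in at least $\beta m$ of the sets $C_i$. Then $|U|\le16B^2r$.

If a remaining edge has an endpoint outside $U$, its other endpoint lies in at least $m-1-\beta m\ge(1-2\beta)m$ of the sets $C_i$. There are at most $2Br$ such ports, and each is a vertex of at most $2\beta m$ of the matchings. So at most $4B\beta rm=rm/4$ edges have an endpoint outside $U$, and at least $rm/4$ edges lie inside $U$.

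Each matching has at most $r$ edges. Hence at least $m/8$ of the matchings have at least $r'=\lceil r/8\rceil$ edges inside $U$. Keep exactly $r'$ such edges from each of them. This gives an RS graph with matchings of size $r'\le M$, at most $128B^2r'=r'/c$ vertices, and at least $m/8>\RS_c(M)$ matchings, a contradiction.
\hfill$\blacksquare$

\medskip\noindent{\bf Proof of Lemma~\ref{lem:frames}:}
A frame has at most $(1+\epsilon/2)T$ slots, so the batch on $e$ is Poisson with mean at most $p_eT$. Put $\gamma=D/T$. Then $z_e(t)\le\gamma$ and $\sqrt\gamma\le\delta^4/43$.

{\em Step 1: The reset.} Before the reset, $Z=\sum_tz_e(t)$ has mean $1-\delta$ and variance at most $\gamma$. By Chebyshev's inequality, the reset has probability at most $4\gamma/\delta^2$. By the Cauchy--Schwarz inequality and $\Ex Z^2\le2$, after the reset we have
\begin{equation}\label{eq:reset}
\Ex\sum_tz_e(t)\ge1-\delta-3\sqrt\gamma/\delta.
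\end{equation}

{\em Step 2: The weights.} Condition on the batch and all the states. While $a$ is unsent, slot $t$ lowers $1/W_a$ by $\pi'_a/W_a\le z_a(t)$. Since $\sum_tz_a(t)\le1-\delta/2$, the update is well defined and $W_a/(1-\pi'_a)\le2/\delta$ throughout. Each $W_a$ is a martingale.

Fix $t$ and $\rho$, and follow the martingale $X=\sum_{a\in\rho}z_a(t)W_a$. It starts at $X_0=\sum_{a\in\rho}z_a(t)$ and equals $F_\rho$ at the start of slot $t$. Its increment in an earlier slot is $\sum_{a\in\rho}b_a(\pi'_a-I_a)$. Here $I_a$ indicates that $a$ is sent in that slot, and
\[
b_a=\frac{z_a(t)W_a}{1-\pi'_a}\le\frac{2z_a(t)}\delta\le\frac{2\gamma}\delta.
\]
At most $n_\rho$ of the $I_a$ are nonzero. So the variance of the increment is at most
\[
\Ex\Big(\sum_ab_aI_a\Big)^2\le\frac{4\gamma n_\rho}{\delta^2}\,\Ex\sum_az_a(t)I_a.
\]
Each packet is sent at most once, so summing over the slots gives
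\begin{equation}\label{eq:var}
\Ex(F_\rho-X_0)^2\le4\gamma n_\rho X_0/\delta^2.
\end{equation}

{\em Step 3: Few packets are left over.} For a Poisson batch, the expected sum of a quantity over the packets on $e$ equals the mean number of such packets times the expectation for one extra packet added on $e$. Add such a packet $a$, and condition on the states only.

Write $\cp=\cp_\rho(\omega_t)$, and note that $\cp\ge\delta^2n_\rho\ge\gamma$. By (P2), $X_0$ has mean at most $\cp+\gamma$ and variance at most $\gamma\,\cp$. Together with~\eqref{eq:var}, this gives
\[
\frac{\Ex(F_\rho-\cp)^+}{\cp}\le\frac{\gamma+\sqrt{\gamma\,\cp}+\sqrt{8\gamma n_\rho\cp}/\delta}{\cp}\le\frac{5\sqrt\gamma}{\delta^2}.
\]
The minimum in the definition of $\pi_a(t)$ is at least $1-\sum_{\rho\ni a}(F_\rho-\cp_\rho)^+/\cp_\rho$, and this sum has at most four terms. Since $\Ex W_a=1$ and $W_a\le2/\delta$, we get
\[
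\Ex\pi_a(t)\ge z_a(t)\big(1-40\sqrt\gamma/\delta^3\big).
\]
Averaging over the states and using~\eqref{eq:reset} gives $\Ex\sum_t\pi_a(t)\ge1-2\delta$.

A packet is sent with probability $\Ex\sum_t\pi'_a(t)$, and (P3) bounds the sums of $\pi_a-\pi'_a$ in each slot. The batch has mean at most $T$ at a radio and at most $M_\tau T$ in a type. So the expected number of packets left over from one batch is at most $(2\delta+\theta)T\le3\theta T$ at each radio, and at most $3\theta M_\tau T$ in each type.

{\em Step 4: Cleanup.} Fix a type $\tau$, with total arrival rate $\lambda_\tau$. Let $Q_u$ count its leftover packets at radio $u$, and let $Q_0$ count all of them. Put $n_u=1$ for radios and $n_0=M_\tau$. Sums over $u$ below include $u=0$, so $\sum_uQ_u=3Q_0$. Define $V=\sum_uQ_u^2/n_u$.

Consider a cleanup slot of $\tau$ with departures $D_u\le Q_u$. By maximality, either $D_0=M_\tau$ or every waiting packet has a radio in use. Thus $\sum_uQ_uD_u/n_u\ge Q_0$, and $V$ falls by at least $Q_0$.

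Let $A_u$ count the packets left over from the current batch. These counts are independent of the leftover queue at the start of the frame, and $\Ex A_u\le3\theta n_uT$. Also, $A_u$ is at most a Poisson variable with some mean $\ell_u\le n_uT$, where $\sum_u\ell_u\le6T\lambda_\tau$. Hence $\sum_u\Ex A_u^2/n_u\le12T^2\lambda_\tau$. Writing $V(i)$ and $Q_0(i)$ for the values at the start of frame $i$, we obtain
\[
\Ex V(i+1)-\Ex V(i)\le18\theta T\,\Ex Q_0(i)+12T^2\lambda_\tau-T_c\,\Ex Q_0(i+1).
\]
We have $T_c\ge\epsilon T/(4\chi)=36\theta T$. Summing over frames therefore shows that $\Ex Q_0(i)$ averages at most $24T^2\lambda_\tau/T_c\le96\chi T\lambda_\tau/\epsilon$.

Every waiting packet was either in a leftover queue at the start of the current frame, or arrived in that frame or the one before. Summing over types, the delay is at most $(96\chi/\epsilon+3)T=\bO(D)$.
\hfill$\blacksquare$

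\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

We use the following rounding theorem.

\begin{lemma}[From~\cite{cvz}]\label{lem:cvz}
Let $x$ lie in the matching polytope of a graph, and let $0<\delta\le1/2$. There is a random matching with marginals $(1-\delta)x$ and the following property. If $X$ counts its edges in a fixed set and $\ell\ge\Ex X$, then for all $\xi>0$,
\[
\Pr[X\ge(1+\xi)\ell]\le\exp\big(-\Omega(\delta\ell\min\{\xi,\xi^2\})\big).
\]
\end{lemma}

By Theorem~\ref{thm:upper}, we may assume that $M$ exceeds any given function of $\epsilon$ and $\eta$. We give a plan with peak $1$, and Lemma~\ref{lem:frames} then completes the proof.

There is a single state, and $g_e=1-\delta$. Put $p_\tau=\sum_{e\in\tau}p_e\le M$. There are three kinds of resources:
\begin{itemize}
\item the connections at a radio, with size $1$ and capacity $1$;
\item a single connection $e$, with size $1$ and capacity $p_e+\delta^2$;
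\item a type $\tau$, with size $M$ and capacity $p_\tau+\delta^2M$.
\end{itemize}
Clearly (P1) and (P2) hold.

Let $y$ respect these capacities. The vector $p$ is a convex combination of matchings on the radios. So inside an odd set of $b\ge3$ radios, $y$ sums to at most
\[
\min\Big\{\frac b2,\ \frac{b-1}2+\binom b2\delta^2\Big\}\le(1+2\delta)\frac{b-1}2.
\]
Here we use the first term if $b>1/\delta$ and the second otherwise. Thus $y/(1+2\delta)$ lies in the matching polytope. Draw a matching from it by Lemma~\ref{lem:cvz}. The marginals lie between $(1-3\delta)y_e$ and $y_e$. The number $X_\tau$ of connections of type $\tau$ has mean at most
\[
\ell_\tau=(1-\delta)p_\tau+\delta^2M\in[\delta^2M,M].
\]

Next allocate the bands independently. With probability $1-\delta$, a band goes to the types that occupy a uniformly random band in a fresh sample of $S$. Otherwise it goes to all types of a uniformly random color. In both cases these types are pairwise non-adjacent. The number $Y_\tau$ of bands given to $\tau$ is binomial, with mean
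\[
(1-\delta)p_\tau+\delta M/\chi\ge\ell_\tau+\delta M/(2\chi).
\]

If $X_\tau\le Y_\tau$, place the connections of type $\tau$ on distinct bands given to $\tau$. Otherwise delete them all. The result is a schedule.

Apply Lemma~\ref{lem:cvz} with $\xi=\delta/(4\chi)$ to $X_\tau$, and Chebyshev's inequality to $Y_\tau$. This shows that $\Pr[X_\tau>Y_\tau]\to0$ as $M\to\infty$, uniformly over networks, types and $y$. The expected number of deleted connections of type $\tau$ is at most
\[
2M\Pr[X_\tau>Y_\tau]+\Ex(X_\tau-2M)^+,
\]
which is $o(M)$ by Lemma~\ref{lem:cvz} with $\xi\ge1$. For large $M$, the probability is therefore at most $\delta$ and the expectation is at most $\delta M$. The loss is then at most $(3+\chi)\delta\le\theta$ at a radio, and at most $7\delta M\le\theta M$ in a type. This proves (P3).
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

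All implied constants in this appendix are absolute. Let $\Gamma$ have vertex set $[n]$ and matchings $\mu_1,\dots,\mu_m$. Let $V_i$ be the vertex set of $\mu_i$, with indicator vector $\mathbf 1_{V_i}$. We write $\mathrm{dist}$ for Hamming distance. We take $K=1$ until the last step.

\begin{lemma}[Assignment tester, from~\cite{dinur}]\label{lem:pcpp}
There are a constant $\kappa>0$ and a finite alphabet $\Sigma$ with the following property. For every Boolean circuit of size $N$ with input $x\in\{0,1\}^n$, there is a system of $N(\log N)^{\bO(1)}$ two-variable constraints, on $x$ and on auxiliary $\Sigma$-valued variables, such that:
\begin{itemize}
\item[(i)] every accepted input extends to a satisfying assignment;
\item[(ii)] if $x$ has distance at least $d$ from every accepted input, then every extension of $x$ violates at least a fraction $\kappa d/n$ of the constraints.
\end{itemize}
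\end{lemma}

We need a version in which each variable occurs a bounded number of times, and in which copies of the input make up a constant fraction of the variables.

\begin{lemma}\label{lem:csp}
There are an integer $s$ with $4m\le s\le m(\log n)^{\bO(1)}$ and a system $\Psi$ of two-variable constraints with the following properties. It has $\bO(sn)$ variables, including Boolean variables $x_{u,k}$ for $u\in[n]$ and $k\in[s]$. Each variable has between $2$ and $\bO(1)$ possible values, and occurs in between $1$ and $\bO(1)$ constraints. Moreover:
\begin{itemize}
\item[(i)] for every $i$, some satisfying assignment has $x_{\cdot,k}=\mathbf 1_{V_i}$ for all $k$;
\item[(ii)] if an assignment violates $f$ constraints, then $\sum_k\mathrm{dist}(x_{\cdot,k},\mathbf 1_{V_i})=\bO(f)$ for some $i$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:pcpp} to a circuit of size $\bO(nm)$ that accepts exactly the vectors $\mathbf 1_{V_i}$. Repeat all constraints equally often, if necessary, so that their number $P$ is at least $4nm$. Put $s=\lceil P/n\rceil$.

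Replace each variable by a cloud of copies, one for each occurrence. Add the $s$ further copies $x_{u,k}$ to the cloud of the input variable $x_u$. On each cloud, put equality constraints along the edges of a bounded-degree graph with edge expansion $\Omega(1)$. This gives the size bounds and (i).

For (ii), give each original variable the most frequent value in its cloud. Any other value is held by at most half of the cloud. By expansion, only $\bO(f)$ copies in total differ from the value of their cloud. The new assignment therefore violates $\bO(f)$ of the $P$ original constraints. By Lemma~\ref{lem:pcpp}, its input is within distance $\bO(fn/P)$ of some $\mathbf 1_{V_i}$. The sum in (ii) is thus at most $\bO(f)+s\cdot\bO(fn/P)=\bO(f)$.
\end{proof}

{\em Step 1: An exact cover problem.} Take as {\em elements} the variables $z$ of $\Psi$, its constraints $\psi$, and the triples $(\psi,z,a)$ in which $z$ occurs in $\psi$ and $a$ is a value of $z$. Take as {\em sets}
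\begin{align*}
A(z,a)&=\{z\}\cup\{(\psi,z,b):z\text{ occurs in }\psi,\ b\ne a\},\\
B(\psi,a,a')&=\{\psi,\ (\psi,z,a),\ (\psi,z',a')\}.
\end{align*}
In the second line, $\psi$ is a constraint on $(z,z')$ and $(a,a')$ satisfies it. Every set has between $2$ and $\bO(1)$ elements. A satisfying assignment selects sets that cover each element exactly once.

Conversely, suppose that a family of sets covers all but $f$ elements exactly once. Put $z=a$ if $A(z,a)$ is the only set of the family that contains $z$, and assign the other variables arbitrarily. Suppose that $\psi$, its two variables and all its triples are covered exactly once. The set $B(\psi,a,a')$ that covers $\psi$ then forces $z=a$ and $z'=a'$, so $\psi$ is satisfied. Hence the assignment violates $\bO(f)$ constraints.

{\em Step 2: The network.} There is one cluster for each element. For each set $X=\{y_1,\dots,y_q\}$ and each $j\le q$, place two nodes $X_j^-$ and $X_j^+$ in the cluster of $y_j$. There are three kinds of communicating pairs.
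\begin{itemize}
\item The {\em short pairs} are $(X_j^-,X_j^+)$.
\item The {\em ties} are $(X_j^+,X_{j+1}^-)$ for $j<q$. There is also a closing tie $(X_q^+,X_1^-)$, unless $X$ has the form $A(x_{u,k},0)$.
\item For $X=A(x_{u,k},0)$, write $u_k^-=X_1^-$ and $u_k^+=X_q^+$. The {\em graph pairs} are $(u_k^\sigma,v_k^\sigma)$, for every edge $uv$ of $\Gamma$, every $k\in[s]$ and both signs $\sigma$.
\end{itemize}
Ties and graph pairs join different clusters, and we call them {\em long pairs}. The graph pairs form $2s$ copies of $\Gamma$. Let {\em group} $i$ consist of the $J=2sr$ copies of the edges of $\mu_i$.

Let $N$ be the number of nodes and $N_0$ the number of clusters. Then $N=\bO(sn)=\bO(J/c)$. Give the clusters diameter at most $1/2$ and mutual distance at least $3$. Take one band of range $1$, and $N_1=N/2-N_0$ bands whose common range is twice the diameter of the network. Parts (i) and (ii) of the theorem hold.

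For each $i$, take the exact cover given by Lemma~\ref{lem:csp}(i). Activate the short pairs of the sets in the cover, the ties of all other sets, and group $i$. The nodes left free by these short pairs and ties are exactly the $u_k^\pm$ with $u\in V_i$. So we have a perfect matching, with one short pair in each cluster and $N_1$ long pairs. It is therefore a schedule $S_i$.

Let $\lambda$ be $1-\epsilon$ times the average service of $S_1,\dots,S_m$. The total rate is $(1-\epsilon)N/2$. The long pairs have total rate $(1-\epsilon)N_1$, and each graph pair has rate $(1-\epsilon)/m$.

{\em Step 3: Nearly full schedules serve one group.} For a schedule on the communicating pairs, let $f_1$ be $N/2$ minus its number of links, and let $f_2$ be $N_1$ minus its number of long pairs. Both are nonnegative. Put $f=f_1+f_2$.

\begin{lemma}\label{lem:rigid}
All but $\bO(f)$ of the active graph pairs belong to a single group.
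\end{lemma}
\begin{proof}
There are $2f_1$ idle nodes. At most $f_1$ clusters have no link on the short-range band, and at most $f_2$ short pairs use a long-range band. So all but $f$ clusters contain exactly one active short pair.

Call a set {\em chosen} if all its short pairs are active, and {\em mixed} if some but not all are. A mixed set has a tie between an active and an inactive short pair. The endpoint of that tie in the inactive pair belongs to no other communicating pair, so it is idle. Hence at most $2f_1$ sets are mixed, and the chosen sets cover all but $\bO(f)$ elements exactly once.

Take the assignment from Step~1, and let $i$ be given by Lemma~\ref{lem:csp}(ii). If $u_k^\sigma$ lies on an active graph pair, then $A(x_{u,k},0)$ is not chosen. With $\bO(f)$ exceptions this implies $x_{u,k}=1$. With $\bO(f)$ further exceptions it implies $u\in V_i$. Each node lies on at most one link, so all but $\bO(f)$ active graph pairs are copies of edges inside $V_i$. Since $\mu_i$ is induced, they belong to group $i$.
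\end{proof}

{\em Step 4: Delay.} Consider any scheduler with finite delay, and count only links that carry a packet. Along some sequence of horizons $t\to\infty$, the backlog $\Ex Q(t)$ stays bounded. Departures equal arrivals minus backlog. So the expected sum of $f$ over the first $t$ slots is at most
\[
\epsilon(N/2+N_1)t+2\Ex Q(t)\le\epsilon Nt+o(t).
\]

Put $d=\lfloor m/8\rfloor$. Call a packet {\em fresh} during its slot of arrival and the next $d-1$ slots. In a given slot, let $Y_i$ count the arrivals to group $i$ in the last $d$ slots, including the present one. It is Poisson with mean at most $Jd/m\le J/8$. Since $J\ge8m$,
\[
\Ex\max_iY_i\le\frac J8+\Big(\sum_i\mathrm{Var}\,Y_i\Big)^{1/2}\le\frac J8+\sqrt{\frac{mJ}8}\le\frac J4.
\]

By Lemma~\ref{lem:rigid}, at most $\max_iY_i+\bO(f)$ fresh packets are sent on graph pairs in a slot. This holds on every sample path, whatever the scheduler knows. The expected number sent in $t$ slots is thus at most $(J/4+\bO(\epsilon N))t+o(t)$. Since $N=\bO(J/c)$, we can choose $\epsilon_0\le1/4$, depending only on $c$, so that this is at most $Jt/2+o(t)$.

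On average, at least $3J(t-d)/4$ packets arrive at graph pairs in the first $t-d$ slots. So on average at least $Jt/4-o(t)$ of them are not sent while fresh. Each of these is counted in at least $d$ of $Q(1),\dots,Q(t)$. The delay is therefore at least
\[
\frac{Jd/4}{N/2}=\Omega(cm).
\]

{\em Step 5: More radios.} For $K\ge2$, add $K-1$ bands of a very small range $R_0$, and give each node $v$ a partner $v^*$ within distance $R_0$. Choose $R_0$ so small that all other distances exceed $2R_0$ and part (ii) still holds. Give each pair $(v,v^*)$ the rate $(1-\epsilon)(K-1)$. Each $S_i$ extends by activating all these pairs on all the new bands, so the load is still in $(1-\epsilon)\Lambda$.

Let $f_0\geq 0$ be $(K-1)N$ minus the number of links on the new bands. The old bands carry at most $N/2$ links, and the total rate is $(1-\epsilon)((K-1)N+N/2)$. So the expected sum of $f_0$ over $t$ slots is at most $\epsilon KNt+o(t)$.

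In each slot, disregard all links of the new pairs. Also disregard the links of old pairs at any node $v$ for which $(v,v^*)$ does not use all $K-1$ new bands. There are at most $Kf_0$ links of the second kind, and what remains is a schedule of the single-radio network. Step~4 now applies with $\bO(\epsilon K^2N)$ in place of $\bO(\epsilon N)$, which also accounts for the fresh packets on disregarded links. We decrease $\epsilon_0$ by a factor $\bO(K^2)$. The total rate is at most $KN$, so the delay is at least $Jd/(4KN)=\Omega(cm/K)$.
\hfill$\blacksquare$

\end{document}
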